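\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\sgn}{\operatorname{sign}}
\def\E{\mathbb E}
\def\P{\mathbb P}

\begin{document}

\title{Combining independent Gaussian estimators of unknown variances without logarithmic loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how to combine $k$ independent estimators of a real parameter when no estimate of their variances is available. We construct a rule that depends only on a confidence parameter. For arbitrary symmetric unimodal error densities, its error is bounded by an explicit index of the error scales. For Gaussian errors and a fixed confidence level, the same index bounds from below the error of an oracle that knows all the variances, but not which estimator has which. For every collection of variances, the two bounds agree up to a universal constant factor in the number of estimators. As an application, we determine up to constant factors the minimax error when at least $p$ of $k$ Gaussian estimators have variance at most one, for large $k$ and all $2\le p\le k$.
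\end{abstract}

\section{Introduction}

Let $T_1,\dots,T_k$ be estimators of the same real parameter $\theta$. Their best average with weights summing to one is determined by their mean squared error matrix $\Sigma$. Following the idea of forecast combination \cite{BG}, Lavancier and Rochet \cite{LR} replace $\Sigma$ by an estimate $\hat\Sigma$. They prove that the resulting average is asymptotically as good as the best one when $\hat\Sigma\Sigma^{-1}$ tends to the identity. For independent Gaussian estimators with variances $\sigma_i^2$, this is inverse variance weighting \cite{GD}, and the oracle has standard deviation $(\sum_i\sigma_i^{-2})^{-1/2}$.

Their method is meant for a small collection with an accurate $\hat\Sigma$. We consider the opposite situation: many independent sources report one value each, and nothing is known about their accuracy. The usual oracle is then out of reach in general. In the tradition of compound decision theory \cite{Rob}, its natural substitute is the \emph{unlabelled oracle}. It knows the list of variances and may use any rule, linear or not, but it does not know how the list is matched with the estimators. Two questions arise. How accurate is this oracle for a given list? Can one do as well without the list?

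\medskip

The model is known as heteroskedastic, or entangled, mean estimation. Chierichetti et al.\ \cite{CDKL} proposed to look for a tight cluster near the median. The median, modal intervals and hybrids of the two were analyzed in \cite{Xia,PJL,DLLZ}. For the class in which at least $p$ variances are at most one, Liang and Yuan \cite{LY} proved lower bounds, which Compton and Valiant \cite{CV24} matched up to polylogarithmic factors. Han, Shetty and Shkrob \cite{HSS} recently gave a bound for each list of variances. It controls an empirical Bayes estimator, up to logarithmic factors, by the two-point Hellinger modulus of the average error law. For identically distributed observations, that modulus is nearly attainable for centered mixtures of a few symmetric log-concave densities, but not for all symmetric unimodal densities \cite{CV25}. Wang and Gao \cite{WG} removed the logarithms for symmetric unimodal densities with monotone hazard rate. This condition excludes typical mixtures of Gaussian laws with very different variances.

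\medskip

The objective of this paper is to answer both questions with no logarithmic loss. To each list $\sigma$ of standard deviations we attach an explicit length $\rho_\sigma(\kappa)$, which is nondecreasing in $\kappa>0$. Repeating every entry of the list $R$ times replaces $\kappa$ by $\kappa/R$. For Gaussian errors, we prove that the error $r^*(\sigma)$ of the unlabelled oracle at confidence $2/3$ satisfies
$$\rho_\sigma(c)\le r^*(\sigma)\le\rho_\sigma(C),$$
with universal constants $c$ and $C$. The upper bound is achieved by one estimator that knows nothing about $\sigma$. Knowing the unlabelled variances is therefore worth at most a constant factor in the number of estimators. No restriction is placed on the range or the number of distinct variances. The upper bound extends to arbitrary symmetric unimodal error densities, while the lower bound is proved for Gaussian errors only.

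To our knowledge, this is the first such characterization that holds for every list. It differs from a two-point modulus because it includes the cost of searching for the accurate estimators. This cost is real: it contributes a logarithmic factor to the minimax rate in the model of \cite{LY,CV24}, which we determine up to constants for large $k$ and all $p\ge2$.

\medskip

Section~\ref{sec:proc} introduces the index and the procedure. The error bound and the comparison with the oracle are stated in Section~\ref{sec:th}. Section~\ref{sec:app} gives two applications. The proofs are in the Appendix. Throughout, $c$ and $C$ are positive universal constants that may change from line to line, and $0/0=0$.

\section{The combination procedure}\label{sec:proc}

\subsection{Framework and resolution index}

Our standing assumption is the following.
\begin{itemize}
\item[(U)] The errors $\varepsilon_i=T_i-\theta$ are independent. Each has a density that is even and nonincreasing on $(0,\infty)$.
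\end{itemize}
The densities are unknown, may all be different and need not have any moment. By Khintchine's representation \cite[Section V.9]{Fel}, we may write $\varepsilon_i=V_iU_i$, where $V_i>0$, $U_i$ is uniform on $[-1,1]$, and all these variables are independent. The \emph{scale measure} of the collection is the sum of the laws of the $V_i$.

For any measure $\nu$ of mass $k$ on $(0,\infty)$, define
$$m(u)=\nu((0,u]),\qquad M(u)=\int\min\Big(1,\frac uv\Big)\,\nu(dv),$$
$$J(u)=\frac{m(u)^2}{M(u)},\qquad A(t)=t^2\int_t^\infty\frac{J(u)}{u^3}\,du.$$
For $\kappa>0$, the \emph{resolution index} $\rho_\nu(\kappa)$ is the infimum of the numbers $s>0$ such that
\begin{equation}\label{growth}
\int_s^tA(u)\,\frac{du}u\ \ge\ \kappa\log\frac ts\qquad\text{for all }t\ge s,
\end{equation}
with $\inf\emptyset=\infty$. For $\sigma\in(0,\infty)^k$, we write $\rho_\sigma$ for the index of $\nu=\sum_i\delta_{\sigma_i}$. In that case
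$$m(u)=\#\{i:\sigma_i\le u\},\qquad M(u)=\sum_{i=1}^k\min(1,u/\sigma_i).$$

These quantities have a simple meaning. About $M(u)$ estimators fall within $u$ of $\theta$, and $m(u)$ of them are there because they are accurate. The accurate ones form a bump whose squared signal-to-noise ratio is $J(u)$. The quantity $A(t)$ collects the evidence that bumps wider than $t$ give against a shift by $t$. Condition \eqref{growth} requires the evidence accumulated between the scales $s$ and $t$ to pay for a search among $t/s$ locations.

\subsection{Two tests}

Fix a confidence parameter $L\ge3$. Given $a\in\mathbb R$, $s>0$ and an integer $j\ge1$, put $t=2^js$ and $y=a+t$. We test the hypothesis $\theta\ge y$ with two statistics.

\begin{itemize}
\item \emph{Scales below $t$.} Let $n_l$ be the number of $T_i$ in $I_l=[a,a+2^ls)$, and set
$$Z_l=\frac{(2n_l-n_{l+1})_+}{\sqrt{n_{l+1}}},\qquad F_j=\sum_{l=1}^jZ_l^2.$$
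A large value of $F_j$ means that the estimators thin out to the right of $a$.

\item \emph{Scales above $t$.} For $l\ge1$, let
$$N_l=\#\{i:|T_i-y|\le2^lt\},\qquad D_l=(2N_l-N_{l+1})_+,\qquad\omega_l=2^{-l}\frac{D_l}{N_{l+3}}.$$
Give $T_i$ the weight $w_i=\max\{\omega_l:\ l\ge1,\ |T_i-y|\le2^{l+3}t\}$, and set
$$G_j=\frac{\sum_iw_i\sgn(y-T_i)}{(\sum_iw_i^2)^{1/2}}.$$
The maximum exists because $0\le\omega_l\le2^{-l}$.
\end{itemize}
We say that the test $(a,s,j)$ \emph{rejects} if $F_j\ge8Lj$ or $G_j\ge\sqrt{2Lj}$.

Local counts are used in \cite{PJL,DLLZ}, and comparisons of left and right counts in \cite{CV24,CV25}. Pooling dyadic scales with estimated weights is also the way logarithms are avoided in \cite{WG}. Here the weights depend only on the distances $|T_i-y|$. By the classical conditioning argument for sign statistics \cite{Efr}, they can be computed from the same data as the signs.

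\subsection{The final estimator}

A \emph{cell} is an interval $[a,a+s]$ with $s\in2^{\mathbb Z}$ and $a\in s\mathbb Z$. It is \emph{certified} if the test $(a,s,j)$ rejects for every $j\ge1$, and the same is true of the tests $(-a-s,s,j)$ applied to $-T_1,\dots,-T_k$. The estimator $\hat\theta_L$ is the midpoint of the shortest certified cell, the leftmost one in case of ties. If no cell is certified, $\hat\theta_L$ is the sample median.

This rule is well defined almost surely. Indeed, $G_k\le\sqrt k$ and $F_k\le k\,n_{k+1}$, so the test $(a,s,k)$ can reject only if $[a,a+2^{k+1}s)$ contains two of the $T_i$. Since the $T_i$ are distinct, the lengths of certified cells are bounded away from zero, and there are finitely many such cells of each length.

\section{Theoretical results}\label{sec:th}

\subsection{Non-asymptotic error bound}

\begin{theorem}\label{upper}
Assume (U) and let $\nu$ be the scale measure. For all $k\ge1$, $\theta\in\mathbb R$ and $L\ge3$,
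$$\P\big(|\hat\theta_L-\theta|>\rho_\nu(CL)\big)\le Ce^{-L}.$$
If $T_i\sim\mathcal N(\theta,\sigma_i^2)$ for all $i$, the same bound holds with $\rho_\sigma$ in place of $\rho_\nu$.
\end{theorem}

The constants depend neither on $k$ nor on the spread of the scales. Since $A\le k/2$, the bound is informative only when $k$ exceeds a constant multiple of $L$. Lemma~\ref{basic} shows that $A(t)\ge M(t)^2/(8k)$. Hence $\rho_\nu(\kappa)\le t$ as soon as $M(t)\ge\sqrt{8\kappa k}$, which is the type of guarantee known for the median \cite{Xia}. The examples of Section~\ref{sec:app} show that the index can be much smaller.

\subsection{Comparison with the oracle}

We now assume that the $T_i$ are independent and Gaussian with mean $\theta$. Let $r^*(\sigma)$ be the infimum of the numbers $r$ for which some estimator $\tilde\theta$ satisfies
$$\P(|\tilde\theta-\theta|>r)\le1/3$$
for every $\theta$, whenever the standard deviations of $T_1,\dots,T_k$ are a permutation of $\sigma$. The estimator $\tilde\theta$ is arbitrary and may depend on $\sigma$.

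\begin{theorem}\label{oracle}
For every $k\ge1$ and every $\sigma\in(0,\infty)^k$,
$$\rho_\sigma(c)\le r^*(\sigma)\le\rho_\sigma(C).$$
\end{theorem}

\begin{corollary}\label{rep}
Let $\sigma\in(0,\infty)^k$, $L\ge3$ and let $R\ge CL$ be an integer. Apply $\hat\theta_L$ to $Rk$ independent Gaussian estimators with mean $\theta$, whose standard deviations are $R$ copies of $\sigma$ in an unknown order. Then
$$\P\big(|\hat\theta_L-\theta|>r^*(\sigma)\big)\le Ce^{-L}.$$
\end{corollary}

We add three comments.
\begin{itemize}
\item For fixed $L$, the factor $R$ is a universal constant. The estimator is not told that the variances are repeated, nor which estimators share a variance.
\item As in \cite{CV25,WG}, the comparison is in terms of sample size. The function $\rho_\sigma$ can jump when a cluster becomes detectable, so we do not claim that $\rho_\sigma(C)/\rho_\sigma(c)$ is always bounded. When it is, as in Section~\ref{sec:poly}, the estimator matches the oracle up to a constant factor with the same $k$.
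\item The lower bound concerns a fixed list of variances, not variances drawn independently from a common law. Comparing these two experiments is delicate in general \cite{HNW}, and our proof treats the fixed list directly. We do not claim optimality of the dependence on $L$, and the constants have not been tuned for numerical use.
\end{itemize}

\section{Applications}\label{sec:app}

\subsection{A few accurate estimators among many}

Suppose that the $T_i\sim\mathcal N(\theta,\sigma_i^2)$ are independent and that $\sigma_i\le1$ for at least $p$ indices, the other variances being arbitrary. This is the subset-of-signals model. Let $r(p,k)$ be the infimum of the numbers $r$ for which some estimator has error at most $r$ with probability at least $2/3$ throughout the model.

\begin{theorem}\label{subset}
For all $k$ larger than a universal constant, and up to universal constant factors,
$$r(p,k)\asymp\begin{cases}
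\dfrac1p\,k^{\frac{p}{2(p-1)}}&\text{if }2\le p\le\log k,\\[2ex]
\dfrac{\sqrt k}{p^2}\,\log\dfrac{e\sqrt k}{p^2}&\text{if }\log k\le p\le k^{1/4},\\[2ex]
\Big(\dfrac k{p^4}\Big)^{1/6}&\text{if }k^{1/4}\le p\le k.
\end{cases}$$
For $p\ge C\log k$, this rate is attained by $\hat\theta_L$ with a universal value of $L$, hence without knowledge of $p$.
\end{theorem}

The powers of $k$ and $p$ in the last two lines are those of \cite{LY,CV24}, and the power of $k$ in the first line appears in the upper bound of \cite{CDKL}. The theorem shows that no logarithm is needed in the third regime, and that the order $\sqrt k/p^2$ cannot be attained in the second when $p=o(k^{1/4})$. For $p<C\log k$, the upper bound uses a variant of the estimator of \cite{CDKL} that depends on $p$.

\subsection{Polynomially growing variances}\label{sec:poly}

Take Gaussian errors with $\sigma_i=i^\alpha$, where $0<\alpha<1$. Constants in this example may depend on $\alpha$ and $\kappa$. For $1\le u\le k^\alpha$ we have $m(u)\asymp u^{1/\alpha}$ and $M(u)\asymp uk^{1-\alpha}$. Moreover $J=0$ below $1$ and $J=k$ above $k^\alpha$. Integration gives the following orders, where $t\le k^\alpha$, $\kappa$ is fixed and $k\to\infty$.

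\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lcc}
\hline
&$A(t)$&$\rho_\sigma(\kappa)$\\ \hline
$\alpha<2/3$&$t^2k^{1-2\alpha}$&$k^{\alpha-1/2}$\\
$\alpha=2/3$&$t^2k^{-1/3}\log\big(ek^{2/3}/\max(t,1)\big)$&$k^{1/6}/\sqrt{\log k}$\\
$\alpha>2/3$&$k^{\alpha-1}\min(t^2,t^{2/\alpha-1})$&$k^{\alpha(1-\alpha)/(2-\alpha)}$\\ \hline
\end{tabular}
\end{center}

To obtain the last column, note that \eqref{growth} requires $A(s)\ge\kappa$ and holds if $A\ge\kappa$ on $[s,\infty)$. By Theorems~\ref{upper} and \ref{oracle}, this column gives the order of $r^*(\sigma)$, and $\hat\theta_L$ attains it. The order $(\sum_i\sigma_i^{-2})^{-1/2}$ of the oracle of \cite{LR} is thus reachable without labels exactly when $\alpha<1/2$. At $\alpha=2/3$, about $\log k$ scales contribute equally, and pooling them gains the factor $\sqrt{\log k}$.

\section{Appendix}

We use the following standard inequalities \cite{BLM} for a sum $S$ of independent variables.
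\begin{itemize}
\item If the terms take the values $\pm w_i$, then $\P\big(S-\E S>z(\sum w_i^2)^{1/2}\big)\le e^{-z^2/2}$ (Hoeffding).
\item If they lie in $[-1,1]$ and their second moments sum to at most $v$, then $|S-\E S|\le\sqrt{2vx}+2x$ with probability at least $1-2e^{-x}$ (Bernstein).
\item If they are indicators, then $\P(S\le x/2)\le e^{-x/8}$ when $\E S\ge x$, and $\P(S\ge2x)\le e^{-x/3}$ when $\E S\le x$ (Chernoff).
\end{itemize}

\begin{lemma}\label{basic}
Put $b(u)=M(u)/u$.
\begin{itemize}
\item[(i)] $b(t)=\int_t^\infty m(u)u^{-2}du$. Moreover $J\le m\le M\le k$, and $J(u)\ge J(t)\,t/u$ for $u\ge t$.
\item[(ii)] $J(t)\le3A(t)$ and $M(t)^2\le8kA(t)$.
\item[(iii)] $\rho_\nu(\kappa/\lambda^2)\le\rho_\nu(\kappa)/\lambda$ for $\lambda\ge1$.
\item[(iv)] If $\nu=\sum_i\delta_{\sigma_i}$ and $\kappa<k/2$, then $t=\rho_\sigma(\kappa)$ is positive and finite, $A(t)=\kappa$, and
\begin{equation}\label{below}
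\int_s^tJ(u)\,\frac{du}u\le3\kappa\log\frac ts\qquad\text{for all }0<s\le t.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
The formula for $b$ follows from $b(t)=\int\max(t,v)^{-1}\nu(dv)$ and Fubini's theorem. The rest of (i) holds because $m\le M$, $m$ is nondecreasing and $b$ is nonincreasing. Integrating the last inequality of (i) gives $J\le3A$.

Choose $t'>t$ with $b(t')=b(t)/2$. Then $t'\le2k/b(t)$, and by Cauchy--Schwarz
$$\frac{b(t)^2}4=\Big(\int_t^{t'}\frac{m(u)}{u^2}du\Big)^2\le\int_t^{t'}\frac{J(u)}{u^3}du\int_t^{t'}b(u)\,du\le\frac{2kA(t)}{t^2}.$$
This proves (ii). Since $A(u/\lambda)\ge A(u)/\lambda^2$, if $(s,\kappa)$ satisfies \eqref{growth} then so does $(s/\lambda,\kappa/\lambda^2)$. This proves (iii).

In (iv), $A$ is continuous, is $O(u^2)$ at zero and equals $k/2$ for large $u$. The function $t\mapsto\int_0^tA(u)\,du/u-\kappa\log t$ therefore tends to infinity at $0$ and at $\infty$. Its smallest minimizer satisfies \eqref{growth} and no smaller number does, so it equals $\rho_\sigma(\kappa)$. At this point $A(t)=\kappa$ and $\int_s^tA(u)\,du/u\le\kappa\log(t/s)$. We conclude by (ii).
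\end{proof}

\begin{lemma}\label{level}
Under (U), if $\theta\ge a+2^js$, the test $(a,s,j)$ rejects with probability at most $2e^{-Lj}$.
\end{lemma}

\begin{proof}
Let $\mathcal F_l$ be generated by the events $\{T_i\in I_h\}$ with $i\le k$ and $h>l$. For $l\le j$, reflection about $a+2^ls$ maps $I_l$ onto $I_{l+1}\setminus I_l$, up to endpoints, and does not increase the distance to $\theta$. Given $\mathcal F_l$, the estimators in $I_{l+1}$ thus fall in $I_l$ independently, each with probability at most $1/2$. Hoeffding's inequality gives $\P(Z_l>z\mid\mathcal F_l)\le e^{-z^2/2}$, whence $\E(e^{Z_l^2/4}\mid\mathcal F_l)\le2$. As $Z_h$ is $\mathcal F_l$-measurable for $h>l$, successive conditioning yields
\begin{equation}\label{chain}
\P(F_j\ge8Lj)\le2^je^{-2Lj}\le e^{-Lj}.
\end{equation}
Given all the distances $|T_i-y|$, the weights $w_i$ are fixed, and the signs of $y-T_i$ are independent with nonpositive means. Hence $\P(G_j\ge\sqrt{2Lj})\le e^{-Lj}$.
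\end{proof}

\begin{lemma}\label{power}
There is a universal constant $C_0$ with the following property. Assume (U), $\theta\in[a,a+s]$ and
\begin{equation}\label{dyadic}
\sum_{l\ge0}\min(1,4^{j-l})\,J(2^ls)\ge C_0Lj\qquad\text{for all }j\ge1,
\end{equation}
where $J$ is computed from the scale measure. Then all the tests $(a,s,j)$, $j\ge1$, reject with probability at least $1-Ce^{-L}$.
\end{lemma}

\begin{proof}
Here $m(u)=\sum_i\P(V_i\le u)$ and $M(u)=\sum_i\P(|\varepsilon_i|\le u)$.

\medskip\noindent\emph{Step 1: nested counts.} Let $S_l$ be a sum over $i$ of indicators that are nondecreasing in $l$ and independent across $i$. We claim that, with probability at least $1-Ce^{-L}$,
\begin{equation}\label{peel}
\E S_l/4\le S_l\le4\,\E S_l\qquad\text{for all $l$ such that }\E S_l\ge8L.
\end{equation}
For $x=2^h\,8L$ with $h\ge0$, consider the block of indices with $x\le\E S_l<2x$. The first count in the block exceeds $x/2$, except with probability $e^{-x/8}$. The supremum of the counts in the block is a sum of independent indicators with mean at most $2x$. It is below $4x$, except with probability $e^{-2x/3}$. Summing over $h$ proves \eqref{peel}.

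\medskip\noindent\emph{Step 2: the statistic $F_j$.} Add $V_1,\dots,V_k$ to the $\sigma$-fields $\mathcal F_l$. Since $\theta\le a+2^ls$, each estimator in $I_{l+1}$ now falls in $I_l$ with conditional probability at least $1/2$. This probability is one if $V_i\le2^{l-1}s$. Consequently
$$\E(2n_l-n_{l+1}\mid\mathcal F_l)\ge\mu_l:=\#\{i:V_i\le2^{l-1}s,\ U_i\ge0\}.$$
Let $\xi_l$ be the negative part of the deviation of $2n_l-n_{l+1}$ from this conditional mean, divided by $\sqrt{n_{l+1}}$. Then $Z_l+\xi_l\ge\mu_l/\sqrt{n_{l+1}}$, so
$$Z_l^2\ge\frac{\mu_l^2}{2n_{l+1}}-\xi_l^2.$$
The proof of \eqref{chain} shows that $\sum_{l=1}^j\xi_l^2\le8Lj$, except with probability $e^{-Lj}$.

Apply \eqref{peel} to $\mu_l$, whose mean is $m(2^{l-1}s)/2$. Apply it also to $\#\{i:|\varepsilon_i|\le2^{l+1}s\}$, which is at least $n_{l+1}$ and has mean $M(2^{l+1}s)\le4M(2^{l-1}s)$. If $m(2^{l-1}s)\ge16L$, we obtain $\mu_l^2/n_{l+1}\ge cJ(2^{l-1}s)$. Otherwise $J(2^{l-1}s)\le16L$. Thus, with probability at least $1-Ce^{-L}$,
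\begin{equation}\label{Fbound}
F_j\ge c\sum_{l=0}^{j-1}J(2^ls)-CLj\qquad\text{for all }j\ge1.
\end{equation}

\medskip\noindent\emph{Step 3: expectations related to $G_j$.} Fix $j$, and put $\tau=y-\theta\in[t/2,t]$. For $l\ge1$ let $d_l=\E(2N_l-N_{l+1})$. Given $V_i$, the contribution of $T_i$ to $d_l$ lies in $[0,1]$, as reflection about $y\pm2^lt$ shows. It equals one if $V_i\le2^{l-1}t$ and zero if $V_i>2^{l+2}t$. Hence
\begin{equation}\label{dl}
m(2^{l-1}t)\le d_l\le m(2^{l+2}t).
\end{equation}
Let $\beta_i\in[0,1]$ be the conditional mean of $\sgn(y-T_i)$ given $|T_i-y|$, and put
$$B_l=\sum_i\beta_i\,\mathbf 1\{|T_i-y|\le2^{l+3}t\}.$$
Given $V_i$, the mean of $\sgn(y-T_i)\mathbf 1\{|T_i-y|\le2^{l+3}t\}$ is nonnegative. If $V_i\le2^{l+2}t$, it equals $\min(1,\tau/V_i)$, which is at least $\frac14\sum_{h\ge0}2^{-h}\mathbf 1\{V_i\le2^ht\}$. With \eqref{dl}, this gives
\begin{equation}\label{EB}
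\E B_l\ge\frac14\sum_{h=0}^{l+2}2^{-h}m(2^ht)\ge\frac1{16}\sum_{h=1}^l2^{-h}d_h.
\end{equation}

\medskip\noindent\emph{Step 4: the estimated weights.} Put $x_l=Lj+l$. Apply Bernstein's inequality to $N_{l+3}$, $B_l$ and $2N_l-N_{l+1}$. The first application gives in particular $\E N_{l+1}\le\E N_{l+3}\le2N_{l+3}+Cx_l$. Also, $\E N_{l+3}\le M(2^{l+4}t)\le32M(2^{l-1}t)$. Except with probability $Ce^{-Lj}$, we therefore have for all $l\ge1$
\begin{gather}
N_{l+3}\le64M(2^{l-1}t)+Cx_l,\qquad B_l\ge\tfrac12\E B_l-Cx_l,\label{ev1}\\
|D_l-d_l|\le C\big(\sqrt{x_lN_{l+3}}+x_l\big).\label{ev2}
\end{gather}
We work on this event and define
$$Q_j=\sum_{l\ge1}4^{-l}\frac{D_l^2}{N_{l+3}}=\sum_{l\ge1}\omega_l^2N_{l+3}\ \ge\ \sum_iw_i^2.$$
By \eqref{dl} and \eqref{ev2},
$$\frac{m(2^{l-1}t)^2}{N_{l+3}+x_l}\le\frac{2D_l^2}{N_{l+3}}+Cx_l.$$
If $M(2^{l-1}t)\ge x_l$, the left side is at least $cJ(2^{l-1}t)$ by \eqref{ev1}. Otherwise $J(2^{l-1}t)\le x_l$. Summing over $l$ gives
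\begin{equation}\label{Qbound}
Q_j\ge c\sum_{l\ge0}4^{-l}J(2^lt)-CLj.
\end{equation}

Next, \eqref{ev2} and $D_l\le N_{l+3}$ imply $D_ld_l/N_{l+3}\ge D_l^2/(2N_{l+3})-Cx_l$. Hence $\sum_l\omega_l2^{-l}d_l\ge Q_j/2-CLj$. Let $W_l=\max_{h\ge l}\omega_h$, so that $\omega_l\le W_l\le2^{-l}$ and
$$w_i=\sum_{l\ge1}(W_l-W_{l+1})\,\mathbf 1\{|T_i-y|\le2^{l+3}t\}.$$
Using \eqref{EB} and \eqref{ev1}, we get
$$\sum_iw_i\beta_i=\sum_{l\ge1}(W_l-W_{l+1})B_l\ge\frac1{32}\sum_{h\ge1}W_h2^{-h}d_h-CLj\ge\frac{Q_j}{64}-CLj.$$
All these quantities depend only on the distances $|T_i-y|$. Conditionally on the distances, Hoeffding's inequality shows that the numerator of $G_j$ is at least $Q_j/64-CLj-\sqrt{2LjQ_j}$, except with probability $e^{-Lj}$. If $Q_j\ge C'Lj$ for a large enough universal $C'$, it follows that $G_j\ge\sqrt{Q_j}/128\ge\sqrt{2Lj}$.

\medskip\noindent\emph{Step 5: conclusion.} Summed over $j$, the exceptional probabilities total at most $Ce^{-L}$. The sums in \eqref{Fbound} and \eqref{Qbound} add up to the left side of \eqref{dyadic}. For $C_0$ large enough, each $j$ thus satisfies $F_j\ge8Lj$ or $Q_j\ge C'Lj$, and the test rejects in both cases.
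\end{proof}

\subsubsection*{Proof of Theorem \ref{upper}.}

Let $\kappa=4C_0L$. Suppose that $s'$ satisfies \eqref{growth}, and choose $s_0\in2^{\mathbb Z}$ with $s'\le s_0<2s'$. By Lemma~\ref{basic}(i), $J(u)\le2J(2^ls_0)$ on $[2^{l-1}s_0,2^ls_0]$. For $t=2^js_0$, Fubini's theorem then gives
\begin{align*}
\kappa j\log2\le\int_{s'}^tA(u)\frac{du}u&\le\frac12\int_{s'}^\infty\min\Big(1,\frac{t^2}{u^2}\Big)J(u)\frac{du}u\\
&\le4\log2\sum_{l\ge0}\min(1,4^{j-l})J(2^ls_0).
\end{align*}
So \eqref{dyadic} holds at $s_0$. By Lemma~\ref{power} and its mirror image, a fixed cell of length $s_0$ containing $\theta$ is certified with probability at least $1-Ce^{-L}$.

Now consider a cell $[a,a+s]$ with $s=2^{-h}s_0$, $h\ge0$, and $\theta-a\ge2s_0$. There is an integer $j\ge h+1$ such that $2^js\le\theta-a<2^{j+1}s$. For given $h$ and $j$ there are $2^j$ such cells. By Lemma~\ref{level}, the probability that any of them is certified is at most
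$$\sum_{h\ge0}\ \sum_{j\ge h+1}2^j\cdot2e^{-Lj}\le Ce^{-L}.$$
The same bound holds for the cells with $s\le s_0$ and $a+s-\theta\ge2s_0$. Outside these events, $|\hat\theta_L-\theta|\le2s_0\le4s'$. Let $s'$ approach $\rho_\nu(\kappa)$ through values satisfying \eqref{growth}. Since $4\rho_\nu(\kappa)\le\rho_\nu(16\kappa)$, the first claim follows. If no $s'$ exists, there is nothing to prove.

For Gaussian errors, $V_i/\sigma_i$ has the chi distribution with three degrees of freedom. Thus $\P(V_i\le u)\ge c\,\mathbf 1\{\sigma_i\le u\}$, while $\P(|\varepsilon_i|\le u)\le\min(1,u/\sigma_i)$. The function $J$ of the scale measure is therefore at least $c$ times that of $\sum_i\delta_{\sigma_i}$. Hence $\rho_\nu(\kappa)\le\rho_\sigma(C\kappa)$ for all $\kappa$. \qed

\bigskip

From now on, $m,M,J,A$ and $b$ are computed from $\sum_i\delta_{\sigma_i}$, and $\sigma_{ii'}=\max(\sigma_i,\sigma_{i'})$. The next lemma uses the second moment method \cite{IS}. Its main step splits each Gaussian law into a part that depends on $\theta$ and parts that serve as decoys for the estimators of comparable or smaller variance.

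\begin{lemma}\label{hide}
There are universal constants $\kappa_1>0$ and $C_1\ge1$ with the following property. Let $t>0$, and let $\Delta$ be the distance between two independent uniform points of an interval of length $t/2$. If $A(t)\le\kappa_1$ and
$$H:=\E\prod_{i:\,\sigma_i\le t}\Big(1+\frac{C_1}{b(t)}\sum_{i':\,\sigma_{i'}\le t}\frac1{\sigma_{ii'}}\,e^{-\Delta^2/(20\sigma_{ii'}^2)}\Big)\le1.01,$$
then $r^*(\sigma)\ge t/2$.
\end{lemma}

\begin{proof}
By scaling, take $t=1$. Restrict $\theta$ to $[-1,1]$, and write $\varphi_\sigma$ for the $\mathcal N(0,\sigma^2)$ density.

\medskip\noindent\emph{Step 1: splitting the laws.} Put $v_0=1$ and $v_j=(9/8)^{j-1}$ for $j\ge1$. Group $0$ consists of the indices with $\sigma_i\le1$. For $j\ge1$, group $j$ consists of the $k_j$ indices with $v_j<\sigma_i^2\le v_{j+1}$. Define the probability densities
$$q_0(x)\propto e^{-2x^2/3},\qquad q_j(x)\propto|x|^{1/2}e^{-2x^2/(3v_j)}\quad(j\ge1).$$
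Let $i$ belong to group $j\ge1$, and put $f_i(x)=\varphi_{\sigma_i}(|x|+1)$. Since $(|x|+1)^2\le1.2x^2+6$ and $\sigma_i>1$,
$$\varphi_{\sigma_i}(x-\theta)\ge f_i(x)\ge c\,\sigma_i^{-1}e^{-0.6x^2/\sigma_i^2}.$$
On the other hand, since the $v_l$ grow geometrically,
$$\sum_{l=0}^j\sqrt{v_l}\,q_l(x)\le Ce^{-0.6x^2/\sigma_i^2}\Big(1+\sum_{l\ge1}\Big(\frac{x^2}{v_l}\Big)^{1/4}e^{-x^2/(15v_l)}\Big)\le Ce^{-0.6x^2/\sigma_i^2}.$$
So $\sum_{l=0}^j\pi_{il}q_l\le f_i$, where $\pi_{il}=c_0\sqrt{v_l}/\sigma_i$ and $c_0$ is universal.

Write $\varphi_{\sigma_i}(x-\theta)-f_i(x)=\pi_i\,g_{i,\theta}(x)$, where $g_{i,\theta}$ is a probability density. The mass $\pi_i=\int_{-1}^1\varphi_{\sigma_i}$ does not depend on $\theta$, and $c/\sigma_i\le\pi_i\le1/\sigma_i$. The mean value theorem and the bound $|\varphi_\sigma'(z)|\le C\sigma^{-2}e^{-0.45z^2/\sigma^2}$ give $g_{i,\theta}(x)\le C\sigma_i^{-1}e^{-0.4x^2/\sigma_i^2}$. As $0.8\cdot\frac89>\frac23$, it follows that
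\begin{equation}\label{wide}
\int g_{i,\theta}^2/q_j\le C.
\end{equation}

For $i$ in group $0$, put $g_{i,\theta}=\varphi_{\sigma_i}(\cdot-\theta)$. The inequality $x^2/3\le0.4(x-\theta)^2+C$ shows that $g_{i,\theta}/\sqrt{q_0}\le C\varphi_{\sqrt5\sigma_i}(\cdot-\theta)$. For $i,i'$ in group $0$, Gaussian convolution gives
\begin{equation}\label{narrow}
\int g_{i,\theta}\,g_{i',\theta'}/q_0\le\frac C{\sigma_{ii'}}\,e^{-(\theta-\theta')^2/(20\sigma_{ii'}^2)}.
\end{equation}

\medskip\noindent\emph{Step 2: a more informative experiment.} Generate each observation of group $j\ge1$ by first drawing its type, independently of the others.
\begin{itemize}
\item With probability $\pi_i$, it is a \emph{signal} of pool $j$, with density $g_{i,\theta}$.
\item With probability $\pi_{il}$, for $0\le l\le j$, it is a \emph{decoy} of pool $l$, with density $q_l$.
\item Otherwise it belongs to no pool, and its density is proportional to $f_i-\sum_l\pi_{il}q_l$.
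\end{itemize}
The observations of group $0$ are the signals of pool $0$. Reveal all the types, the values outside the pools, and the values of each pool in uniformly random order. From this information one can simulate the whole sample in uniformly random order. It thus suffices to prove the lower bound in the new experiment. The law of the types and of the values outside the pools does not depend on $\theta$.

Condition on the types. Consider a pool with $a$ signals and $N$ decoys of density $q$. Relative to $q^{\otimes(a+N)}$, its likelihood ratio is the average of $\prod_i(g_{i,\theta}/q)(x_{\iota(i)})$ over the injections $\iota$ of the signals into the $a+N$ positions. Put $\gamma_{ii'}=\int g_{i,\theta}g_{i',\theta'}/q$. The inner product of the ratios at $\theta$ and $\theta'$ is then the mean of
$$\prod_{(i,i'):\ \iota(i)=\iota'(i')}\gamma_{ii'}$$
over two independent uniform injections. The pairs in this product form a partial matching. A given matching of size $h\le a$ occurs with probability at most
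$$\frac1{(a+N)(a+N-1)\cdots(a+N-h+1)}\le(N+1)^{-h}.$$
Summing over matchings, the inner product is at most
\begin{equation}\label{match}
\prod_i\Big(1+\frac1{N+1}\sum_{i'}\gamma_{ii'}\Big).
\end{equation}
Let $a_j$ and $N_j$ be the numbers of signals and decoys in pool $j$. The pools are conditionally independent, so their inner products multiply. By \eqref{wide} and \eqref{match}, the pools $j\ge1$ contribute at most $e^{CY}$, where $Y=\sum_{j\ge1}a_j^2/(N_j+1)$.

\medskip\noindent\emph{Step 3: there are enough decoys.} For $j\ge1$, the means of $a_j$ and $N_j$ satisfy
$$\bar a_j\le\frac{k_j}{\sqrt{v_j}},\qquad\bar N_j=c_0\sum_{i:\,\sigma_i^2>v_j}\frac{\sqrt{v_j}}{\sigma_i}\ge ck_j.$$
A sum $N$ of independent indicators with mean $\mu$ satisfies
$$\E\frac1{N+1}=\int_0^1\E z^N\,dz\le\int_0^1e^{-\mu(1-z)}dz\le\min(1,1/\mu).$$
Conditioning on one or two given observations being signals lowers the mean of $N_j$ by at most $2$. Expanding $a_j^2$, we get
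$$\E Y\le3\sum_{j\ge1:\ k_j\ge1}\frac{\bar a_j^2+\bar a_j}{\bar N_j}.$$
Put $u_j=\sqrt{v_{j+1}}$. Then $m(u_j)\ge k_j$ and $M(u_j)\le m(u_j)+C\bar N_j$. Hence $J(u_j)\ge k_j^2/(k_j+C\bar N_j)\ge ck_j^2/\bar N_j$. By Lemma~\ref{basic}(i),
$$\sum_{j\ge1}\frac{\bar a_j^2}{\bar N_j}\le C\sum_{j\ge1}\frac{J(u_j)}{u_j^2}\le CA(1).$$
When $k_j\ge1$ we have $\bar N_j\ge c$. The ratio $\bar a_j/\bar N_j$ is then bounded both by $Cv_j^{-1/2}$ and by $CA(1)^{1/2}$, hence by $Cv_j^{-1/4}A(1)^{1/4}$. For $\kappa_1\le1/6$, we conclude that $\E Y\le C\kappa_1^{1/4}$.

If group $0$ is empty, pool $0$ contributes a factor one. Otherwise $m(1)\ge1$, so $m(1)/M(1)\le J(1)\le3\kappa_1\le1/2$ and
$$\E N_0=c_0\big(M(1)-m(1)\big)\ge c_0b(1)/2.$$
By Markov's inequality, with probability at least $0.98$ the types satisfy $Y\le C\kappa_1^{1/4}$ and, if group $0$ is not empty, $(N_0+1)^{-1}\le C/b(1)$.

\medskip\noindent\emph{Step 4: two mixtures.} For such types, let $P_+$ and $P_-$ be the laws of the pools when $\theta$ is uniform on $[1/2,1]$ and on $[-1,-1/2]$. Let $P_0$ be the law under which the values of each pool $j$ are independent with density $q_j$. By \eqref{narrow} and \eqref{match}, for $C_1$ large enough and then $\kappa_1$ small enough,
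$$1+\chi^2(P_\pm\,\|\,P_0)\le H\exp(C\kappa_1^{1/4})\le1.04.$$
Each of $P_\pm$ is thus within $0.1$ of $P_0$ in total variation. After averaging over the types, the two mixtures are within $0.22$ of each other. An estimator with error less than $1/2$ has the same sign as $\theta$. For some $\theta$, the error of any estimator is therefore at least $1/2$ with probability at least $(1-0.22)/2>1/3$.
\end{proof}

\subsubsection*{Proof of Theorem \ref{oracle}.}

The upper bound is Theorem~\ref{upper} with a large fixed $L$. For the lower bound, let $\kappa\le\min(\kappa_1,1/4)$ and $t=\rho_\sigma(\kappa)$, so that $A(t)=\kappa$ by Lemma~\ref{basic}(iv). For $u\le t$,
$$1+\frac1{b(t)}\sum_{i':\,\sigma_{i'}\le t}\frac1{\max(\sigma_{i'},u)}=\frac{b(u)}{b(t)}+\frac{m(t)}{M(t)}\le\frac{b(u)}{b(t)}\,e^{m(t)/M(t)}.$$
We use this with $u=\max(\sigma_i,\Delta)$. We also use $\sigma^{-1}e^{-\Delta^2/(20\sigma^2)}\le C/\max(\sigma,\Delta)$, and $\log(1+Cx)\le C\log(1+x)$ for $C\ge1$. The logarithm of the product defining $H$ is then at most
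$$C\sum_{i:\,\sigma_i\le t}\log\frac{b(\max(\sigma_i,\Delta))}{b(t)}+CJ(t)=C\int_\Delta^tJ(u)\frac{du}u+CJ(t),$$
where the equality comes from $(\log b)'(u)=-m(u)/(uM(u))$. By \eqref{below} and $J(t)\le3\kappa$, we obtain
$$H\le\E\big[(et/\Delta)^{C\kappa}\big].$$
The law of $\Delta/t$ is fixed and has a bounded density. Hence $H\le1.01$ for a small enough universal $\kappa$. Lemmas~\ref{hide} and \ref{basic}(iii) give $r^*(\sigma)\ge\rho_\sigma(\kappa)/2\ge\rho_\sigma(\kappa/4)$. \qed

\subsubsection*{Proof of Corollary \ref{rep}.}

Taking $R$ copies multiplies $m$, $M$, $J$ and $A$ by $R$. The index of the enlarged list at $\kappa$ is thus $\rho_\sigma(\kappa/R)$. Apply Theorem~\ref{upper} to the enlarged list, and the lower bound of Theorem~\ref{oracle} to $\sigma$. \qed

\subsubsection*{Proof of Theorem \ref{subset}.}

Put $x=\sqrt k/p^2$. Let $\phi=x^{1/3}$ if $x\le1$ and $\phi=x\log(ex)$ if $x>1$. Let $\psi=k^{p/(2(p-1))}/p$. When $p\asymp\log k$, both $\phi$ and $\psi$ are of order $\sqrt k/\log k$. It is therefore enough to prove the four bounds below, where $C_2$ is a large universal constant fixed in the first one.

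\medskip\noindent\emph{(a) $r(p,k)\le C\phi$ for $p\ge C_2\log k$.} By Theorem~\ref{upper}, it suffices to bound $t=\rho_\sigma(\kappa)$ for a universal $\kappa$ and every $\sigma$ in the model. Lemma~\ref{basic} gives $A(t)=\kappa$ and $M(t)\le\sqrt{8\kappa k}$.

Suppose that $t\le2$. On $[2,4]$ we have $m\ge p$ and $M\le4M(t)/t$. So $\kappa\ge ct^3p^2/M(t)$, and $t\le Cx^{1/3}\le C\phi$.

Suppose that $t>2$. Then $b(1)-b(t)\ge p/2$. With $z=pt/(2\sqrt{8\kappa k})$, inequality \eqref{below} yields
$$p\log(1+z)\le p\log\frac{b(1)}{b(t)}\le\int_1^tJ(u)\frac{du}u\le3\kappa\log t.$$
Since $\log t\le\log(1+z)+C\log k$, this forces $z\le1$ when $C_2$ is large enough. Then $pz/2\le3\kappa\log t$, that is, $t/\log t\le Cx$. This implies both $x\ge c$ and $t\le C\phi$.

\medskip\noindent\emph{(b) $r(p,k)\ge c\phi$ for all $p$.} Let $\epsilon$ be a small universal constant, $S=\epsilon\phi\sqrt k$ and $t=\epsilon^2\phi$. If $S<1$, the claim follows from the bound $r(p,k)\ge c/\sqrt k$, obtained by taking all variances equal to one. Otherwise take $p$ standard deviations equal to $1$ and the others equal to $S$.

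Then $J=0$ below $1$ and $J=k$ on $[S,\infty)$. In between, $M(u)\ge ku/S$, so $J(u)\le p^2S/(ku)$. Therefore
\begin{equation}\label{two}
A(u)\le\frac{ku^2}{S^2}+\frac{p^2S}k\min(u^2,1/u).
\end{equation}
For $u\le t$, the right side is at most $\epsilon^2+\epsilon(\phi/x)\min(u^2,1/u)$. If $x\le1$, this is at most $2\epsilon^2$.

Let $x>1$. For any $s<t$, the average of $\min(u^2,1/u)$ over $[s,t]$ with respect to $du/u$ is at most $C/\log(e\max(t,1))$. Indeed, the function is at most one, has total integral $3/2$, and is at most $t^{-1/2}$ beyond $\sqrt t$. Also,
$$\phi/x=\log(ex)\le\log(e\max(t,1))+2\log(1/\epsilon).$$
In both cases, the corresponding average of $A$ is at most $C\epsilon\log(e/\epsilon)$. For small $\epsilon$, no $s<t$ satisfies \eqref{growth} with the constant $c$ of Theorem~\ref{oracle}. Hence $r(p,k)\ge r^*(\sigma)\ge t$.

\medskip\noindent\emph{(c) $r(p,k)\ge c\psi$ for $2\le p\le\frac12\log k$.} Use the same two-level list, now with $t=\eta\psi$ and $S=t\sqrt k/\epsilon$. Here $\epsilon^2=\kappa_1/2$ and $\eta$ is a small universal constant. For large $k$ we have $1\le t\le S$ and $M(t)\ge\epsilon\sqrt k$. By \eqref{two}, $A(t)\le\epsilon^2+p^2/(\epsilon\sqrt k)\le\kappa_1$.

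Put $z=C_1pt/(\epsilon\sqrt k)$. By convexity, $(1+zv)^p-1\le v(1+z)^p$ for $v\in[0,1]$. The density of $\Delta$ is at most $4/t$. Thus
$$H-1\le\frac{C(1+z)^p}t\le\frac{C2^p}t+\frac{C(2z)^p}t=\frac{C2^p}t+Cp\Big(\frac{2C_1}\epsilon\Big)^p\eta^{p-1}.$$
For small $\eta$, the last term is below $0.005$ for every $p\ge2$. The first term tends to zero uniformly in $p$, because $2^p\le k^{0.35}$ and $t\ge\eta\sqrt k/p$. Lemma~\ref{hide} gives $r(p,k)\ge t/2$.

\medskip\noindent\emph{(d) $r(p,k)\le C\psi$ for $2\le p\le C_2\log k$.} Call $y$ a \emph{candidate} if
$$\Big|\sum_i\sgn(y-T_i)\Big|\le4\sqrt k$$
and $\sum_{i\in K}(T_i-y)^2\le16p$ for some set $K$ of $p$ indices. Estimate $\theta$ by the infimum of the candidates, or by the median if there is none. By the inequalities of Chebyshev and Markov, $\theta$ is a candidate with probability at least $7/8$.

Let $t_0$ solve $M(t_0)=40\sqrt k$. The sum of signs is nondecreasing in $y$. At $\theta+t_0$, its mean is $\sum_i\P(|\varepsilon_i|\le t_0)\ge0.68M(t_0)$ and its variance is at most $k$. The symmetric statement holds at $\theta-t_0$. So, with probability at least $0.99$, all candidates lie within $t_0$ of $\theta$.

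Let $r=C_3\psi$ with $C_3\ge1$; for large $k$, $r\ge100\sqrt p$. Suppose that a candidate satisfies $r<|y-\theta|\le t_0$, and let $\bar T$ be the mean of the associated $p$ values. Then $|\bar T-y|\le4$, so
\begin{equation}\label{cluster}
\sum_{i\in K}(T_i-\bar T)^2\le16p,\qquad r/2\le|\bar T-\theta|\le2t_0.
\end{equation}
Under \eqref{cluster}, the distance of each of these values to $\theta$ is between $|\bar T-\theta|/2$ and $3t_0$. For $0<|v|\le3t_0$,
$$\sum_i\varphi_{\sigma_i}(v)\le\frac{M(|v|)}{|v|}\le\frac{120\sqrt k}{|v|}.$$
Integrate over the mean and over its orthogonal complement in $\mathbb R^p$. The Jacobian is $\sqrt p$, and a ball of radius $4\sqrt p$ in $\mathbb R^{p-1}$ has volume at most $C^p$. The expected number of sets $K$ satisfying \eqref{cluster} is therefore at most
$$\frac{C^p}{p!}\int_{r/2}^\infty\Big(\frac{240\sqrt k}v\Big)^pdv\le\Big(\frac{C\sqrt k}p\Big)^pr^{1-p}\le C^p\,C_3^{1-p}.$$
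For large $C_3$, this is below $0.01$ for all $p\ge2$. The error exceeds $r$ with probability at most $1/8+0.02<1/3$. \qed

\end{document}
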